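# Identifiability of species networks of unbounded level from site patterns under the coalescent model

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybridization and introgression make the history of many groups of species a network rather than a tree. Several methods estimate such networks directly from site pattern frequencies, with incomplete lineage sorting modeled by the coalescent process. For trees, this approach rests on the identifiability theorem of Chifman and Kubatko. For networks, published guarantees with the same data cover only level-1 networks, and only some of their features. *We prove that, with one sequence per species, the rooted topology of a normal network of any level is generically identifiable under the coalescent model with a time-reversible substitution process and any distribution of rates across sites. We also prove that, with six sequences per species and two outgroups, a tree-child network and its branch lengths in coalescent units are generically identifiable under a substitution process that may be nonreversible, nonstationary and different on every branch.*

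## 1. Introduction

Genealogies vary along a genome, both because lineages sort incompletely in ancestral populations and because species exchange genes. The network multispecies coalescent [1, 2] describes the two processes together. The genealogies are never observed, however. The data are the states found at each site in a few sequences from each species.

Chifman and Kubatko [3] showed that when there is no gene flow, the distribution of these *site patterns* generically determines the unrooted species tree. Their model has one sequence per species, a molecular clock, and GTR+I+Γ substitution. The theorem underlies SVDQuartets [4], and it was later extended to trees without a clock [5] and to more general mixtures [6]. Site patterns are now also used to detect hybrids [7] and to estimate networks [8].

The theory for networks is much less complete; see [9] for a survey. The closest result is that of Allman, Baños and Rhodes [10]. It recovers a level-1 network from site patterns under the coalescent, apart from its 2- and 3-cycles and the directions in its 4-cycles. Other results start from gene trees [11, 12, 13], where they reach a class of galled tree-child networks [14], or they omit the coalescent [15, 16, 17]. Neither a level-1 network nor a galled blob can describe a backcross, in which a hybrid species hybridizes again with one of its parents.

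Here we prove two theorems that place no bound on the level, while keeping the number of sequences per species fixed.

* **One sequence per species (Theorem 5.3).** In the setting of [3], with any distribution of rates across sites, the rooted topology of a normal network is generically identifiable. No outgroup is needed, and pairs of sequences suffice.
* **Six sequences per species (Theorem 5.6).** Given two outgroups, a tree-child network and all its branch lengths in coalescent units are generically identifiable. This holds with no clock and with an arbitrary substitution process on each branch.

Normal networks [18] allow repeated and nested hybridization. Tree-child networks [19] also allow triangles, and gene flow between a lineage and one of its own descendants.

The first proof uses a decomposition over edges familiar from admixture statistics [20], together with a positivity argument related to that of [6]. A single distance cannot reveal linear relations among coalescence time distributions, but the three nonzero eigenvalues of a DNA rate matrix can. Removing one hybrid at a time is a standard device for normal networks [21, 22]. The second proof reads the rank $\binom{\kappa+1}{2}$ found in [3] as the dimension of a space of quadratic polynomials in ancestral allele frequencies. Leading terms of such polynomials record the event that no lineages coalesce, which was used for trees without mutation in [23].

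Section 2 describes the models and Section 3 their site pattern distributions. Section 4 defines generic parameters, and Section 5 contains the main results. We end with comments on inference and open problems.

## 2. Background

### 2.1 Species Networks

A *network* on a set $X$ of at least two species is a finite directed acyclic graph without parallel edges. It has one root with two children, and its leaves are labeled by $X$ and have one parent each. Every other vertex is a *tree vertex* (one parent, two children) or a *reticulation* (two parents, one child). The root counts as a tree vertex. Edges into reticulations are *hybrid edges*, and the others are *tree edges*. The *level* is the largest number of reticulations in a biconnected component.

We write $u\ge v$, and call $u$ *ancestral* to $v$, if a directed path, possibly empty, leads from $u$ to $v$. The *cluster* $C(v)$ is the set of leaves to which $v$ is ancestral. A *tree path* is a directed path of tree edges, and a *tree leaf* of $u$ is a leaf reached from $u$ by a tree path. We often use the following fact.

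$(\ast)$ *If $b$ is a tree leaf of $u$, then every ancestor of $b$ lies on the tree path from $u$ to $b$ or is ancestral to $u$. In particular, it is comparable with $u$.*

A network is *tree-child* if every vertex has a tree leaf. It is *normal* if, in addition, the two parents of each reticulation are incomparable.

Deleting the hybrid edges leaves a forest of *components*, each topped by the root or by a reticulation $h$. We write $K(h)$ for the leaves of the component of $h$. A *fork* is a tree vertex with no reticulation child, and a *cherry* is a pair of leaves with a common parent.

A vertex $v$ *dominates* $y$ if it lies on every path from the root to $y$. We write $D(v)$ for the set of leaves dominated by $v$, and $\operatorname{lsa}(y,y')$ for the lowest vertex dominating both $y$ and $y'$.

### 2.2 The Coalescent Process

Each vertex has an age, with the leaves at age $0$. Tree edges have positive duration. Any chosen hybrid edges may be declared to have duration zero.

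Each edge $e$, and the population above the root, has a size parameter $\theta_e>0$. Two lineages in $e$ coalesce at rate $1/\theta_e$. The *coalescent length* $t_e$ is the duration of $e$ divided by $\theta_e$, and we put $\eta_e=e^{-t_e}$.

At a reticulation, lineages choose a parent edge independently, taking $e$ with probability $\gamma_e\in(0,1)$. We put $\gamma_e=1$ on tree edges. We write $w_{va}$ for the probability that a single lineage from leaf $a$ passes through vertex $v$.

### 2.3 The Mutation Process

**Model I.** There are $\kappa\ge4$ states, and one lineage is sampled per species. Substitutions follow a stationary reversible rate matrix $Q$ with positive off-diagonal entries and stationary distribution $\pi$. At each site, $Q$ is multiplied by an independent rate $\rho\ge0$ whose distribution is arbitrary, subject to $P(\rho>0)>0$. This includes GTR+I+Γ, with discrete or continuous gamma rates.

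**Model II.** There are $\kappa\ge2$ states. The network $N$ is attached to two outgroups as $(o_1,(o_2,N))$, and the edge above the root of $N$ is its *stem*. Six lineages are sampled from each species, outgroups included. Each edge has its own bounded, time-dependent rate matrix, and hence an invertible transition matrix $M_e$. The oldest population has a constant rate matrix with positive off-diagonal entries. All sites follow the same process.

## 3. The Site Pattern Distribution on a Network

### 3.1 Pairs of lineages

In Model I, let $S_{ab}$ be the $\kappa\times\kappa$ joint distribution of the states at distinct leaves $a$ and $b$. If their lineages coalesce at age $t$, this distribution is
$$g(t)=\operatorname{diag}(\pi)\,E\exp(2\rho tQ).$$
By the spectral theorem, $\operatorname{tr}g(t)$ is strictly decreasing.

**Lemma 3.1.** *For a tree-child network,*
$$S_{ab}=\sum_{v}w_{va}w_{vb}\,\sigma_v,\qquad \operatorname{tr}\sigma_v>0,\tag{1}$$
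*where $v$ ranges over the tree vertices. Here $\sigma_v=\int g\,d\nu_v$ for a signed measure $\nu_v$ with exponential tails. If $v$ has age $\tau_v$ and the edge above it has size $\theta_v$, then $\nu_v$ vanishes before $\tau_v$ and has density $\theta_v^{-1}e^{-(t-\tau_v)/\theta_v}$ just after $\tau_v$.*

*Proof.* For an edge $e$, let $\mu_e^-$ and $\mu_e^+$ be the laws of the coalescence time of two lineages that start at its bottom and at its top, respectively. Put $\nu_e=\mu_e^--\mu_e^+$, with $\mu_e^+=0$ for the population above the root.

Move lineages from $a$ and $b$ backward along independent random paths, ignoring coalescence. Follow the law of the coalescence time for a pair started at their current positions. This law is constant while they travel in different edges, and is unchanged on average when one of them chooses a parent. It changes by $-\nu_e$ when both traverse $e$. Hence the coalescence time of $a$ and $b$ has law
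$$\sum_eP(\text{both paths use }e)\,\nu_e.$$

The measure $\mu_e^-$ is a mixture of $\mu_e^+$ with a law supported within $e$. So $\int\operatorname{tr}g\,d\nu_e\ge0$, strictly if $e$ has positive duration.

If $e$ is a hybrid edge and $v$ is the child of its reticulation, both paths use $e$ with probability $\gamma_e^2w_{va}w_{vb}$. We therefore group $\gamma_e^2\nu_e$ with the tree edge above $v$. Terms grouped at leaves vanish because $a\ne b$. This gives (1) and the description of $\nu_v$. ∎

### 3.2 Flattenings against an outgroup

In Model II, $M_e$ acts on the row vectors $\xi$ whose entries sum to zero. In a fixed rational basis, it acts by an invertible matrix $A_e$ of order $\kappa-1$. For the stem, we change notation and let $\eta$ and $A$ denote $\eta_{\rm stem}/\eta_{o_2}$ and $A_{o_2}^{-1}A_{\rm stem}$.

For a path $P$, let $G_P$ be the ordered product of the matrices $\gamma_eA_e$ along $P$. Let $\eta(P\cap P')$ be the product of $\eta_e$ over the edges shared by two paths. For $k$ lineages from $X$, carrying column vectors $\alpha_1,\dots,\alpha_k$, define
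$$\Phi=\sum_{P_1,\dots,P_k}\ \prod_{i<j}\eta(P_i\cap P_j)\ \prod_i \xi\,G_{P_i}\alpha_i .\tag{2}$$
Here $P_i$ runs over the paths from the top of the stem to the leaf of lineage $i$.

**Lemma 3.2.** *The site pattern distribution determines $\Phi$ for all $k\le6$.*

*Proof.* The states of the lineages entering the oldest population form a consistent exchangeable family. By de Finetti's theorem, they are independent draws from a random probability vector $Z$.

For a function $f$ of some sampled states, let $\Psi_f(z)$ be its expectation given $Z=z$. If $f'$ involves only $o_1$ and $f$ does not involve $o_1$, then
$$E[ff']=E[\Psi_f(Z)\Psi_{f'}(Z)].$$
If $f$ involves $k$ lineages, then $\Psi_f$ is a polynomial of degree at most $k$ on the simplex. Its terms of degree $k$ come only from the event that none of these lineages coalesce before reaching the oldest population.

Suppose all $k$ lineages come from one outgroup. The leading part of $\Psi_f$ is then a positive multiple of $f(\xi A,\dots,\xi A)$, where $A$ is invertible and $f$ is extended multilinearly. By induction on $k$, every polynomial of degree at most $k$ arises as such a $\Psi_f$.

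We next show that no nonzero polynomial vanishes almost surely at $Z$. Conditioning on the first event in the oldest population gives $E[LR(Z)]=0$ for every polynomial $R$, where $L$ is the Wright–Fisher generator. Moreover,
$$L(R^2)=2R\,LR+\sum_i z_i(\partial_iR)^2-\Big(\sum_i z_i\partial_iR\Big)^2 .$$
So if $R(Z)=0$ almost surely, then the derivatives of $R$ along the simplex vanish almost surely on the event that $Z$ is interior. This event has positive probability, since $\kappa$ lineages can have distinct states. Applying this to $R\prod_iz_i$ shows that the polynomials vanishing almost surely on that event are closed under differentiation. They contain no nonzero constant, so they are all zero.

Now let $f$ be a product of functions of $k\le6$ single lineages from $X$. These functions define the vectors $\alpha_i$. Choose a function $\tilde f$ of $k$ lineages from $o_2$ with $\Psi_{\tilde f}=\Psi_f$. By the preceding paragraphs, this equality is equivalent to
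$$E[(f-\tilde f)f']=0\quad\text{for all functions }f'\text{ of the sample from }o_1.$$
Thus $\tilde f$ can be found from the data. Comparing leading parts, and cancelling the edge shared by $o_2$ and $N$, gives $\tilde f(\xi,\dots,\xi)=\Phi$. ∎

The proof shows that the flattening separating $o_1$ from the other species has rank $\binom{\kappa+5}{6}$. With two lineages in place of six, the rank is the number $\binom{\kappa+1}{2}$ of [3].

## 4. Generic Parameters and Identifiability Background

**Definition 4.1.** A class of networks is *generically identifiable* if a set of measure zero can be removed from each network's parameter space so that, for the remaining parameters, different networks give different distributions.

For Model I, put $c(ab)=(w_{va}w_{vb})_v$, the vector of coefficients in (1). We use two conditions.

**(G1)** The inheritance probabilities, one per reticulation, are algebraically independent over $\mathbb Q$.

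**(G2)** Any three differences $S_{ab}-S_{a'b'}$ satisfy exactly the same linear relations as the corresponding differences $c(ab)-c(a'b')$.

**Lemma 4.2.** *Fix a tree-child network, a rate distribution, and ages and sizes for which the pairs $(\tau_v,\theta_v)$ at tree vertices are distinct. Then (G1) and (G2) hold for almost every $(\gamma,Q)$.*

*Proof.* Condition (G1) excludes countably many hypersurfaces. Fix $\gamma$.

The measures $\nu_v$ are linearly independent. Indeed, just after the earliest age occurring in a nontrivial combination, its density is a nontrivial combination of distinct exponentials.

The analytic functions $s_v(\lambda)=\int Ee^{-2\rho t\lambda}\,d\nu_v(t)$, $\lambda>0$, are also linearly independent. Suppose a combination vanishes, and let $\nu$ be the corresponding combination of measures. Uniqueness of Laplace transforms gives
$$E[\rho^{iy};\rho>0]\int t^{iy}\,d\nu(t)=0\qquad\text{for all real }y.$$
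The first factor is nonzero near $y=0$. The second is entire, so it vanishes identically, and $\nu=0$.

The matrices $\operatorname{diag}(\pi)^{-1}\sigma_v$ have the eigenvectors of $Q$. Their eigenvalues are $s_v(\lambda_j)$, where the $-\lambda_j$ are the eigenvalues of $Q$. Any $k\le3$ independent coefficient vectors give independent analytic functions $f_1,\dots,f_k$. Hence $\det(f_i(\lambda_j))_{i,j\le k}\neq0$ for almost every $(\lambda_1,\dots,\lambda_k)$.

For almost every $Q$ the eigenvalues are simple. The nonzero ones can then be perturbed independently within the model, by keeping the eigenvectors fixed. So the determinant is nonzero for almost every $Q$. Only finitely many determinants occur in (G2). ∎

The hypothesis holds generically when sizes are branch-specific. It also holds for a common size, as in [3], whenever tree vertices have distinct ages.

For Model II we use one condition.

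**(G3)** The $\eta_e$ on edges of positive duration and the inheritance probabilities, one per reticulation, are algebraically independent over the field generated by the entries of the $A_e$.

For *every* choice of ages and substitution rates, (G3) holds for almost all population sizes and inheritance probabilities.

We also need a combinatorial fact.

**Lemma 4.3.** *In a normal network, let $y,y'$ be incomparable and let $v=\operatorname{lsa}(y,y')$. Then $v$ is a fork, and there are paths from $v$ to $y$ and to $y'$ that share only $v$. Distinct forks have distinct clusters.*

*Proof.* Join $y$ and $y'$ to a new sink. No single intermediate vertex separates $v$ from this sink, so Menger's theorem gives the two paths. If a child of $v$ were a reticulation, then $v$ would dominate it and so be ancestral to its other parent. This contradicts normality.

Two forks with the same cluster are comparable by $(\ast)$. If they were distinct, the lower would lie on tree paths through both children of the upper, which is impossible. ∎

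## 5. Main Results

### 5.1 One lineage per species

In the next two lemmas, $N$ is normal and the array $S=(S_{ab})$ satisfies (1), (G1) and (G2).

**Lemma 5.1.** *For distinct leaves $a,b$,*
$$C(\operatorname{lsa}(a,b))=\{a,b\}\cup\{x\ne a,b:\ S_{ax}\ne S_{bx}\}.\tag{3}$$
*The array $S$ determines the cherries of $N$, and the sets $D(h)$ and $K(h)$ for its reticulations $h$.*

*Proof.* Let $v=\operatorname{lsa}(a,b)$. If $x\notin C(v)$, every ancestor $u$ of $x$ that is ancestral to $a$ or $b$ lies above $v$. So $w_{ua}=w_{ub}$, and $S_{ax}=S_{bx}$.

If $x\in C(v)\setminus\{a,b\}$, take the two paths of Lemma 4.3 and a path from $v$ to $x$. The last vertex $u$ at which the latter meets the former two is a tree vertex other than $v$. Inheritance probabilities in $\{0,1\}$ that make the two paths certain give $w_{ua}\ne w_{ub}$. By (G1), the same inequality holds at the true parameters, and (G2) gives $S_{ax}\neq S_{bx}$. This proves (3).

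The two children of a tree vertex have different tree leaves, and neither child of a fork is ancestral to a tree leaf of the other. Hence $\{a,b\}$ is a cherry exactly when the set (3) has two elements.

By (3) and Lemma 4.3, we know which pairs of leaves have the same lsa. Fix a fork $v$. The set $D(v)$ is partitioned into the sets $D(y)$, where $y$ runs over the vertices whose lowest proper dominator is $v$. These vertices are the two children $l,r$ of $v$ and possibly some reticulations. A pair has lsa $v$ exactly when it meets two different parts, so the partition is known. By Lemma 4.3, applied to its parents, every reticulation occurs at some fork.

It remains to recognize the parts $D(l)$ and $D(r)$. For $a,b\in D(v)$, equation (1) gives
$$S_{ab}=S^{(v)}+\sum_{u<v}w_{ua}w_{ub}\sigma_u,$$
where $S^{(v)}$ does not depend on the pair. The sum is zero if one leaf is in $D(l)$ and the other is in $D(r)$. Otherwise $l$ or $r$ is ancestral to both leaves, and the sum has positive trace. So the pairs minimizing $\operatorname{tr}S_{ab}$ identify $D(l)$ and $D(r)$.

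The remaining parts are the sets $D(h)$. Finally, $K(h)$ is obtained from $D(h)$ by removing the sets $D(h')$ properly contained in it. ∎

For a reticulation $h$ with parents $p,q$, put $W(h)=C(p)\cup C(q)$. Call a set $Y\subseteq X$ *complete* if it is nonempty and contains all leaves of every component that has a vertex ancestral to a member of $Y$.

**Lemma 5.2.** *The array $S$ determines each $W(h)$. For a complete set $Y$ disjoint from $K(h)$, it also determines whether $Y\cup K(h)$ is complete.*

*Proof.* Fix $a\in K(h)$. For distinct $b,c\notin D(h)$, let $F(b,c)$ consist of $D(h)\cup\{b,c\}$ and all other leaves $x$ for which $S_{ax}$ is not on the closed segment joining $S_{bx}$ and $S_{cx}$.

Suppose $x\notin F(b,c)$. By (G2) there is $\alpha\in[0,1]$ such that
$$\omega(v)=w_{va}-\alpha w_{vb}-(1-\alpha)w_{vc}$$
vanishes at every tree vertex ancestral to $x$. It also vanishes at $x$ itself. We claim that
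$$\omega(k)=0\quad\text{for every reticulation }k\text{ with }x\in W(k).\tag{4}$$
If $x\in C(k)$, then $\omega(k)$ equals the value of $\omega$ at the child of $k$, which is zero. Otherwise, some parent $z$ of $k$ has its other child $z'$ ancestral to $x$. Then $\omega(z)=\omega(z')+\gamma_{(z,k)}\omega(k)$ proves (4).

Since $b,c\notin D(h)$, we have $\omega(h)>0$. So (4) shows that $W(h)\subseteq F(b,c)$ for every choice of $b,c$.

Now let $b,c$ be tree leaves of $p,q$, and let $\gamma=\gamma_{(p,h)}$. For $x\notin W(h)$, no ancestor of $x$ lies on the tree paths from $h,p,q$ to $a,b,c$. Hence
$$S_{ax}=\gamma S_{bx}+(1-\gamma)S_{cx}.\tag{5}$$
For this choice $F(b,c)=W(h)$. Thus $W(h)$ is the smallest of the sets $F(b,c)$.

We claim that $Y\cup K(h)$ is complete exactly when $F(b,c)=W(h)$ for some $b,c\in Y$. If it is complete, take tree leaves of $p$ and $q$.

Conversely, suppose such $b,c$ exist, but the leaves of the component of $p$ are not in $Y$. This component is topped by a reticulation $k$ with $a\in C(k)$ and $b,c\notin C(k)$. Then $\omega(k)>0$ for every $\alpha$, so (4) gives
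$$W(k)\subseteq F(b,c)=C(p)\cup C(q).$$
Let $x_1,x_2$ be tree leaves of the two parents of $k$. By $(\ast)$, neither is in $C(p)$, so both are in $C(q)$. The vertex $q$ is ancestral to neither parent of $k$, because it is not ancestral to $p$. By $(\ast)$, it lies on tree paths from both parents. These parents are then comparable, a contradiction.

The same argument applies to the component of $q$, which proves the claim. ∎

**Theorem 5.3.** *Under Model I, rooted normal networks are generically identifiable from the site pattern distributions of pairs of species. Precisely, if two normal networks with parameters satisfying (G1) and (G2) have the same matrices $S_{ab}$, then they are isomorphic as rooted leaf-labeled networks.*

*Proof.* We use induction on $|X|$, for arrays satisfying (1), (G1) and (G2). For two leaves, the only normal network is a cherry. Let $N$ and $N'$ have the same array, with $|X|\ge3$.

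Call a leaf *hybrid* if its parent is a reticulation. Deleting a cherry leaf, or a hybrid leaf together with its parent, and then suppressing vertices of degree two, leaves a normal network. In (1), the term of a suppressed vertex either vanishes or merges with that of its remaining child. So the three hypotheses are preserved.

If $N$ has a cherry, then $N'$ has the same cherry by Lemma 5.1. We delete one of its leaves and apply induction.

Otherwise, start with the leaves of the root component and add components one at a time, keeping the set complete. By Lemmas 5.1 and 5.2, the same order is valid in both networks. The last component has no reticulation below it and contains no cherry. Its leaf set is therefore a single leaf $a$ that is hybrid in both networks. By induction, deleting $a$ gives the same network $M$ in both.

In $N$, the parents $p,q$ of the reticulation above $a$ subdivide the tree edges into two incomparable vertices $u,v$ of $M$. Define $p',q',u',v'$ in the same way for $N'$. By Lemma 5.2, the clusters in $M$ satisfy
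$$C(u)\cup C(v)=C(u')\cup C(v').\tag{6}$$
By $(\ast)$, each of $u,v$ is comparable with one of $u',v'$, and conversely. We may therefore label them so that $u$ is comparable with $u'$ and $v$ with $v'$. If $u=u'$ and $v=v'$, we are done. By symmetry, it remains to exclude $u'>u$.

*Step 1: there is a second reticulation between the two sides.* The vertices $v$ and $u'$ are incomparable. If $v\ge u'$, then $v>u$. If $v<u'$, then (6) gives $C(v')\subseteq C(u')$, which makes $u'$ and $v'$ comparable.

Consequently no tree leaf of $u'$ is in $C(v)$. By (6) and $(\ast)$, every tree path from $u'$ to a leaf passes through $u$. The parent $z$ of $u$ in $M$ thus satisfies $z\le u'$ and is not a fork.

Let $k$ be the reticulation child of $z$, let $y$ be the other parent of $k$, and let $d$ be a tree leaf of $k$. Normality gives $d\notin C(u)$, so $d\in C(v)$ by (6). Since $v$ is incomparable with $u'$, it is neither below $k$ nor ancestral to $z$. Hence $v\ge y$.

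*Step 2: the two reticulations cross.* In $N$, the leaf $a$ is below $z$, so $a\in W(k)$. By Lemma 5.2 the same holds in $N'$. There, $z$ is ancestral to neither $p'$ nor $q'$, and $y$ is not ancestral to $p'$. So $y$ is ancestral to $q'$, which gives $v\ge y>v'$.

As in Step 1, every tree path from $v$ to a leaf passes through $v'$. By $(\ast)$ it also passes through $y$. Let $c$ be the end of such a path, and let $b$ be a tree leaf of $u$. We have reached the following configuration.

| | Tree path to $b$ | Tree path to $c$ |
|---|---|---|
| $N$ | $z$ above $p$ | $q$ above $y$ |
| $N'$ | $p'$ above $z$ | $y$ above $q'$ |

*Step 3: the two crossings have different ranks.* In either network, let $\gamma$ and $\delta$ be the probabilities that $a$ and $d$, respectively, choose the parent on the path to $b$. In $N'$, every tree vertex $x$ satisfies
$$\big(w_{xa}-(1-\gamma)w_{xc}\big)\big(w_{xd}-\delta w_{xb}\big)=\gamma(1-\delta)\,w_{xb}w_{xc}.\tag{7}$$
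There are three cases.

* If $x$ is strictly below $p'$ on the tree path to $b$, or is on the tree path from $k$ to $d$, then $w_{xa}=w_{xc}=0$.
* If $x$ is strictly below $y$ on the tree path to $c$, then $w_{xd}=w_{xb}=0$.
* Otherwise, $w_{xa}=\gamma w_{xb}+(1-\gamma)w_{xc}$ and $w_{xd}=\delta w_{xb}+(1-\delta)w_{xc}$.

Multiplying (7) by $\sigma_x$ and summing gives
$$S_{ad}-S_{bc}=\delta(S_{ab}-S_{bc})+(1-\gamma)(S_{cd}-S_{bc}).$$
In $N$, on the other hand, these three differences have the following coefficients.

| | $\sigma_z$ | $\sigma_p$ | $\sigma_y$ |
|---|---|---|---|
| $S_{ad}-S_{bc}$ | $\gamma\delta$ | $0$ | $0$ |
| $S_{ab}-S_{bc}$ | $\gamma$ | $\gamma$ | $0$ |
| $S_{cd}-S_{bc}$ | $0$ | $0$ | $1-\delta$ |

The rows are independent, so the differences are independent by (G2). This contradiction completes the induction. Lemma 4.2 gives generic identifiability. ∎

**Remark 5.4.** The inheritance probability at a reticulation with parents $p,q$ is also identified whenever some species $x$ descends from $\operatorname{lsa}(p,q)$ but from neither parent. In that case $S_{bx}\ne S_{cx}$ by (3), and (5) gives $\gamma$.

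Some restriction beyond tree-child is needed when one lineage is sampled and sizes may vary within a branch. Replace a cherry by a triangle, representing gene flow between the two sister species. This changes only the law of their coalescence time below the top of the triangle. A cherry with a suitable time-dependent population size has the same law.

### 5.2 Six lineages per species

We now work in Model II and assume (G3). The top of the stem is called the *source*. We will use the following fact:
$$\text{a nonempty sum of matrices }G_P\text{ over distinct paths with the same ends is invertible.}\tag{8}$$
Indeed, its determinant is a polynomial in $\gamma$ that is nonzero at values in $\{0,1\}$ selecting a single path.

For $Y\subseteq X$, call the source and the ancestors of members of $Y$ *old*, and call the other vertices *new*. The set $Y$ is *closed* if it is empty or if every old vertex has a tree leaf in $Y$. Let $N_Y$ be the graph on the old vertices, with vertices of degree two suppressed and their edge weights multiplied.

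An *entry* for a leaf $a\notin Y$ is an old vertex with a new child ancestral to $a$. A *new path* is a path from an entry to $a$ whose other vertices are all new.

Let $Y$ be closed and nonempty. Each entry then lies inside a tree edge $e$ of $N_Y$. We record it as a *point* $s=(e,y)$, where $y$ is the product of the $\eta$'s over the part of $e$ above it. For each tree edge $e$, fix a tree leaf $\ell(e)\in Y$ of its head.

Sample $m_\ell$ lineages from each $\ell\in Y$, all carrying the vector $\alpha_\ell$, and let $|m|=\sum m_\ell$. We allow *extra lineages* in (2). An extra lineage at $s=(e,y)$ follows a path to $\ell(e)$, but the part of that path below $s$ is ignored in the overlaps.

With one extra lineage carrying the vector $\beta$, write $\varphi_s(\beta)$ for the sum (2), regarded as a function of $\xi$, the $\alpha_\ell$, and $m$ with $|m|\le4$. It is a polynomial in $y$ of degree at most four. We write $\dot\varphi_s$ for its derivative in $y$, and we allow any real $y$.

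**Lemma 5.5.** *Let $s_1,s_2$ be distinct entries, and let $s$ be any other point on a tree edge of $N_Y$. If*
$$\varphi_s(\beta)+\sum_{i=1}^2\big(\varphi_{s_i}(\beta_i)+\dot\varphi_{s_i}(\beta_i')\big)=0,$$
*then all five vectors are zero. The same holds with just one entry.*

*Proof.* Write $s_i=(e_i,y_i)$ and $s=(e,y)$. By (G3), we may specialize all the $\eta$'s of $N_Y$ to $1$ while fixing the $A$'s, the $\gamma$'s, $y_1$ and $y_2$. This homomorphism extends to a place [24, Ch. VII], under which $y$ has a value, possibly $\infty$. A minor that is nonzero after specialization was nonzero before. So it suffices to prove the lemma after specialization.

Let $W_\ell$ be the sum of $G_P$ over paths from the source to $\ell$, and let $W_{\ell,e}$ be the sum over those containing $e$. After specialization, (2) factors as
$$\varphi_s(\beta)=(\xi W_{\ell(e)}\beta)\,z(s)^m,\qquad z(s)=z^0+(y-1)d_e .$$
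Here $z^m=\prod_\ell z_\ell^{m_\ell}$, $z^0_\ell=\xi W_\ell\alpha_\ell$ and $d_{e,\ell}=\xi W_{\ell,e}\alpha_\ell$.

For generic $\xi$ and $\alpha_\ell$, distinct tree edges $e,f$ have nonproportional directions. Suppose $d_e$ and $d_f$ were proportional. Then each edge would lie on a path to the chosen tree leaf of the other. By $(\ast)$, we may assume that a tree path leads from $e$ to $f$. The coordinates at $\ell(f)$ agree, so $d_e=d_f$. But by (8) they differ at a tree leaf of the child of the head of $e$ that is off this tree path.

The points $z(s_1)$ and $z(s_2)$ are therefore distinct, and $z(s)$ equals one of them only if $s$ specializes to that entry. Two cases need an adjustment before specializing.

* If $y$ specializes to $\infty$, divide $\varphi_s$ by $y^4$. This gives the point at infinity in direction $d_e$.
* If $s$ specializes to $s_i$, replace $\varphi_s$ by $\big(\varphi_s-\varphi_{s_i}-(y-y_i)\dot\varphi_{s_i}\big)/(y-y_i)^2$. This specializes to half the second derivative at $s_i$.

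In each case we obtain at most five Hermite interpolation conditions along lines in projective space. They are independent on polynomials of degree four, as a generic projection to a line shows. Hence each scalar coefficient of the form $\xi W\beta$ vanishes for generic $\xi$. By (8), the vectors vanish. ∎

**Theorem 5.6.** *Under Model II, rooted tree-child networks are generically identifiable. Precisely, if two tree-child networks with parameters satisfying (G3) have the same site pattern distribution, then they are isomorphic, and all corresponding edges below their roots have the same coalescent length. If both have a clock and a single rate matrix, their inheritance probabilities also agree.*

*Proof.* By Lemma 3.2, the networks $N$ and $N'$ have the same sums $\Phi$. Starting from $Y=\emptyset$, we enlarge a set $Y$ that is closed in both. We maintain an isomorphism $N_Y\cong N'_Y$ that preserves every $\eta_e$, and preserves $G_P$ for every path from the source to a leaf. In particular, the two networks have the same functions $\varphi_s$.

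*Step 1: choosing a leaf.* Suppose that in one network, say $N$, some old vertex has a new child that is not a reticulation. Let $a$ be a tree leaf of that child.

If neither network has such a vertex, choose in $N$ a new vertex with no new parent. It is a reticulation, and we let $a$ be one of its tree leaves.

In both cases $Y\cup\{a\}$ is closed in $N$. The leaf $a$ has one or two entries $s_i$ in $N$, with a unique new path from each.

*Step 2: the entries agree.* For an entry $s$ on an edge $e$, put
$$B_s=G_{s\to\ell(e)}^{-1}\sum_PG_P,$$
where the sum is over the new paths from $s$, and $s\to\ell(e)$ denotes the tree path. This matrix is invertible by (8).

If $Y$ is empty, the source is the only entry. We then omit the first factor, and $B_s$ agrees in the two networks by (2) with $k=1$.

Otherwise, let $s_j'$ be the entries in $N'$, with matrices $B_{s'_j}'$. Adding one lineage from $a$, carrying the vector $\alpha$, gives
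$$\sum_i\varphi_{s_i}(B_{s_i}\alpha)=\sum_j\varphi_{s_j'}(B'_{s_j'}\alpha).\tag{9}$$

Fix $j$, and let $f$ be the edge from $s_j'$ to its new child. For a vertex $v$ of $N'$, let $b(v)$ be the probability that a lineage starting at $v$ uses $f$. By (G3), there is a derivation $\partial$ that kills all $A_e$ and $\eta_e$ of $N'$ and satisfies
$$\partial\gamma_e=\gamma_e\big(\mathbf 1_{e=f}+b(u)-b(v)\big)\qquad\text{for each edge }e=(u,v).$$
These values are consistent, since they sum to zero over the edges into any vertex. Extend $\partial$ to $\mathbb R$ [24, Ch. VIII].

This derivation kills the parameters of $N'_Y$. By telescoping, it multiplies $G_P$ by $\mathbf 1_{f\in P}-b(a)$ for each new path $P$. Apply it to (9), with rational values of $\xi$ and of the $\alpha$'s. The right side becomes $\varphi_{s_j'}(B'_{s_j'}\alpha)$ minus $b(a)$ times the common value in (9). The left side becomes a sum of terms $\varphi_{s_i}(\cdot)$ and $\dot\varphi_{s_i}(\cdot)$.

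By Lemma 5.5, $s_j'$ is one of the $s_i$. Applying that lemma to (9) itself now shows that the two networks have the same entries and the same matrices $B_s$.

*Step 3: the new paths in $N'$ are unique.* We treat two entries; with one entry, omit the index $j$ below. Let $\Omega_{ij}$ be the sum (2) with $|m|\le3$ and with $i$ extra lineages at $s_1$ and $j$ at $s_2$, carrying $B_{s_1}\alpha$ and $B_{s_2}\alpha$ respectively. In $N$, adding $k\le3$ lineages from $a$ gives
$$\Phi=\sum_{i+j=k}\binom ki c_{ij}\,\Omega_{ij},\qquad c_{ij}=\eta_0^{\binom k2}\eta_1^{\binom i2}\eta_2^{\binom j2}.\tag{10}$$
Here $\eta_0$ is the product along the common part of the two new paths, and $\eta_1,\eta_2$ belong to their separate parts. In particular, $c_{30}=c_{20}^3$.

By Step 2, both $\Phi$ and the $\Omega_{ij}$ can be written in the parameters of $N'$. Specialize the $\eta$'s of $N'_Y$ to $1$, keeping $y_1,y_2$ and the other parameters generic. Each $\Omega_{ij}$ becomes a nonzero factor, independent of $m$, times $z(i,j)^m$, where
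$$z(i,j)_\ell=\sum_{P\text{ to }\ell}\xi G_P\alpha_\ell\; y_1^{\,i\mathbf 1_{e_1\in P}}\,y_2^{\,j\mathbf 1_{e_2\in P}}.$$
For fixed $k$, these points are distinct, as the power of $y_1$ in coordinate $\ell(e_1)$ shows. There are at most four of them, so monomials of degree at most three separate them.

Thus the $\Omega_{ij}$ with $i+j=k$ are independent. By Cramer's rule, the $c_{ij}$ are rational functions of the parameters of $N'$, regular at this specialization. By (G3), the expansion of $\Phi$ in (10) and the equation $c_{30}=c_{20}^3$ hold identically in the $\eta$'s and $\gamma$'s of $N'$.

At the specialization, the terms of $\Phi$ in which $i$ lineages use $s_1$ and $j$ use $s_2$ are likewise proportional to $z(i,j)^m$. Comparing the terms with $j=0$ gives
$$c_{k0}=\sum_{P_1,\dots,P_k}\ \prod_{r<r'}\eta(P_r\cap P_{r'})\prod_r\chi(P_r).$$
The $P_r$ range over new paths from $s_1$ in $N'$. The weight $\chi(P)$ is the contribution of $P$ to $\xi W_{\ell(e_1)}B_{s_1}\alpha$, divided by the total. (When $Y$ is empty, $W$ is the identity.)

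Suppose there were two such paths. Where they first separate, one of them takes a tree edge $f$ that the other avoids. Set $\eta_f=0$ and all other $\eta$'s on new paths to $1$, and put $\omega=\sum_{P\ni f}\chi(P)$. Then
$$c_{20}=1-\omega^2,\qquad c_{30}=(1-\omega)^2(1+2\omega),\qquad c_{30}-c_{20}^3=\omega^3(1-\omega)^2(2+\omega).$$
The rational function $\omega$ of $\gamma$ takes both values $0$ and $1$, so the last expression is not identically zero. This is a contradiction. Hence the new path from $s_1$ is unique, and so is the one from $s_2$.

*Step 4: completing the induction.* With one entry, the new path in $N'$ is therefore a tree path.

With two entries, the new paths merge at a reticulation, coincide afterward, and contain no other reticulation. By our choice in Step 1, the new child of each entry is a reticulation, so it is this one.

In both cases, $Y\cup\{a\}$ is closed in $N'$ and $N_{Y\cup\{a\}}\cong N'_{Y\cup\{a\}}$. Formula (10) now applies to both networks. The values $c_{11},c_{20},c_{02}$ give $\eta_0,\eta_1,\eta_2$, and the $y_i$ give the subdivided old edges. The matrices $B_s$ give $G_P$ for the paths to $a$.

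Continuing until $Y=X$ proves the first assertion. Under a clock with a single rate matrix, every $G_P$ is the same matrix multiplied by the probability of $P$. These probabilities sum to one at each leaf, so they are determined, and they determine $\gamma$. ∎

**Corollary 5.7.** *With the sampling of Model II, the conclusions of Theorem 5.6, including the inheritance probabilities, also hold generically under the four-state Jukes–Cantor model with a clock and any distribution of rates with $P(\rho>0)>0$.*

*Proof.* Let $f$ be the symmetric function of six states whose mean, for independent draws from $z$, is $\Delta(z)=\prod_{i<j}(z_i-z_j)$. For any rate and any six lineages, $\Psi_f$ is alternating under relabeling of the states and has degree at most six. It is therefore a multiple of $\Delta$.

Take one copy of $f$ on $o_1$ and one on six lineages from $X\cup\{o_2\}$. Comparing leading terms, the expectation of their product is a fixed positive constant times the probability that the latter six lineages reach the oldest population without coalescing.

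If $k$ of them come from $X$, the others contribute the factor $\eta_{o_2}^{\binom{6-k}{2}}$. The cases $k=0,1$ determine $\eta_{o_2}$ and the overall constant. We thus recover (2) for all $k\le6$, with $1\times1$ matrices $A_e=1$. The proof of Theorem 5.6 applies. ∎

## 6. Species Network Inference

The proof of Theorem 5.3 uses three kinds of observation: the rank of at most three differences of pairwise matrices, whether one matrix lies between two others, and comparisons of traces. Each rank can be assessed from singular values, as in SVDQuartets [4]. Each trace is the proportion of sites at which two sequences agree. This suggests a method that needs neither gene trees nor an estimate of the rate distribution.

We have not tested such a method. The tests of rank three are likely to need long alignments, especially when the eigenvalues of $Q$ are close.

## 7. Conclusions

Site patterns under the coalescent can determine rooted networks of any level with a fixed number of sequences per species. One sequence suffices for normal networks in the model of [3]. Six suffice for tree-child networks and their coalescent branch lengths, whatever the substitution process on each branch.

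Both theorems are generic, and each compares networks within its own class. The first assumes a clock and uses three distinct nonzero eigenvalues, so it does not cover the Jukes–Cantor or Kimura two-parameter models. The second allows rate variation across sites only in the form of Corollary 5.7, and we do not claim that six lineages are necessary. It would be useful to know whether one diploid individual per species suffices for tree-child networks, and whether the clock can be removed from Theorem 5.3.
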